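# SHARP EXPONENTS FOR SPACE DECOMPOSITION METHODS WITH UNIFORMLY STABLE LINEARISATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function with second derivative between $K>0$ and $L$ is minimized by exact corrections in $m\ge3$ subspaces, which may overlap. The decomposition is assumed to be stable in the norm of the space, and stable with a constant $C_1>1$ in the energy norm of every linearisation. Each linearised problem is then solved at a rate independent of $\kappa=L/K$. We show that the nonlinear problem need not be. With $\beta=m((m-1)C_1^2-1)$, the worst case number of multiplicative iterations needed to halve the energy error is $\kappa^{(\beta+1)/(\beta+2)+o(1)}$. The additive algorithm needs at most $\kappa^{\beta/(\beta+2)+o(1)}$ iterations, and this exponent is optimal for its error reduction in one step. The lower bounds are given by smooth finite dimensional examples.

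*Key words and phrases.* Space decomposition, Schwarz methods, nonlinear, linearisation, lower bound.

## 1. Introduction

This work determines how much the linearisations of a convex problem tell us about the convergence of a space decomposition method. The question comes from Tai and Espedal [11]. For a quadratic function, they work in the energy norm and bound the error reduction of the additive and multiplicative algorithms by the constants of the decomposition alone. For other functions, their estimate also contains the lower and upper bounds $K$ and $L$ of the second derivative. They recommend decomposing a problem before linearising it, expecting the speed of the linear case to be retained.

It is natural to try to remove $K$ and $L$ by imposing the hypothesis of the linear theory on every linearisation. We prove that this is impossible, and we find the power of $\kappa=L/K$ that remains. Let there be $m\ge3$ subspaces, giving a stable decomposition in the norm of the space. Let $C_1>1$ bound the stability constant in all the energy norms, and put

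$$\beta=m\big((m-1)C_1^2-1\big),\qquad \theta_p=\frac{\beta}{\beta+2},\qquad \theta_s=\frac{\beta+1}{\beta+2}. \tag{1.1}$$

As $\kappa\to\infty$ with the other constants fixed, the worst energy error reduction factor for one additive step is $1-\kappa^{-\theta_p+o(1)}$. For the multiplicative algorithm it is $1-\kappa^{-\theta_s+o(1)}$, and $\kappa^{\theta_s-o(1)}$ iterations can pass before the error is halved. For three subspaces and $C_1$ close to 1, the exponents are close to $3/5$ and $4/5$. In particular, the multiplicative algorithm, which is the faster one in the experiments of [11], can be slower than the additive one by a power of $\kappa$.

In the literature, the general estimates use a fixed norm. Those of [11], and the global ones of Tai and Xu [12], give iteration counts of order $\kappa^2$. In Park [7], the order is $\kappa$ for the additive method. Bounds of order $\kappa$ for cyclic and alternating block methods are given by Beck and Tetruashvili [2] and Both [3]. In Lee and Park [6], asymptotic linear convergence for the $p$-Laplacian is obtained from a decomposition that is stable for finite energy differences. Our additional hypothesis concerns only second derivatives, and it lowers both exponents below one. The lower bounds of Brenner [4] and of Sun and Ye [10] concern quadratic problems, where the present effect cannot occur.

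Some of our tools are borrowed. The weighted estimate in §3 is in the manner of Agmon [1]. The example in §5 contains a nonconvex chain whose variables are released one at a time, an idea used by Carmon, Duchi, Hinder and Sidford [5]. Coordinate searches that travel along the edges of a cube go back to Powell [8]. The main task here is to place such a chain inside a strongly convex function without spoiling any of its linearisations.

## 2. The problem, the algorithms and the assumptions

Let $V$ be a real Hilbert space, identified with its dual. Let $V=V_1+\cdots+V_m$, where the $V_i$ are closed subspaces and $m\ge3$. For a symmetric bilinear form $a$ we write $a[v]=a(v,v)$. We minimize a function $F\in C^2(V)$ with

$$K\|v\|^2\le F''(w)[v]\le L\|v\|^2,\quad \forall v,w\in V,\qquad \kappa=L/K. \tag{2.1}$$

The minimizer is denoted by $u$, and the energy error by $E(w)=F(w)-F(u)$. The algorithms of [11] can be written as follows.

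**Algorithm 2.1** (additive). Fix $\alpha_i>0$ with $\sum\alpha_i\le1$.

Step 1. For each $i$, let $w_i$ minimize $F$ over $u^n+V_i$.

Step 2. Put $u^{n+1}=u^n+\sum_i\alpha_i(w_i-u^n)$.

**Algorithm 2.2** (multiplicative).

Step 1. Put $w_0=u^n$. For $i=1,\dots,m$, let $w_i$ minimize $F$ over $w_{i-1}+V_i$.

Step 2. Put $u^{n+1}=w_m$.

For a bounded coercive form $a$, let $\mathcal C(a)$ be the least constant such that every $v$ can be written as

$$v=\sum_i v_i,\qquad v_i\in V_i,\qquad \sum_i a[v_i]\le\mathcal C(a)\,a[v].$$

With $I$ denoting the inner product of $V$, we assume

$$\mathcal C(I)\le C_0^2,\qquad \mathcal C(F''(w))\le C_1^2\quad\forall w\in V, \tag{2.2}$$

where $C_1>1$. The first condition is (2.8) of [11]. The second is the same condition in the energy norm of each linearisation. By Theorems 3.1(a) and 4.1(a) of [11], both algorithms then solve every linearised problem at a rate depending only on $m$, $C_1$ and the $\alpha_i$.

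**Remark 2.1.**

(1) If $(1-\varepsilon)a\le b\le(1+\varepsilon)a$, then $\mathcal C(b)\le\frac{1+\varepsilon}{1-\varepsilon}\mathcal C(a)$.

(2) Suppose that $V=Y\oplus Z$ with $Y\subset V_i$, $Z\subset V_j$ and $i\ne j$. If $|a(y,z)|\le\varepsilon\,a[y]^{1/2}a[z]^{1/2}$ on $Y\times Z$, then $\mathcal C(a)\le(1-\varepsilon)^{-1}$.

(3) The bound $\mathcal C(a)\le C^2$ is equivalent to

$$a^{-1}\Big[\sum_i\zeta_i\Big]\le(m-C^{-2})\sum_i a^{-1}[\zeta_i],\qquad\forall\zeta_i\in V_i^\perp. \tag{2.3}$$

To see this, let $P_i$ be the $a$-orthogonal projection onto $V_i$. The summation map from $\prod V_i$ to $V$, composed with its adjoint, is $\sum P_i$. Thus $\mathcal C(a)\le C^2$ means $\sum P_i\ge C^{-2}$, as in the linear theory [13]. Equivalently, $\sum(I-P_i)\le m-C^{-2}$. This says that the summation map on the $a$-orthogonal complements of the $V_i$ has squared norm at most $m-C^{-2}$. The Riesz map of $a$ takes these complements onto the spaces $V_i^\perp$, which gives (2.3).

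Condition (2.3) is linear in $a^{-1}$ and involves no choice of a decomposition. This is what allows us to treat overlapping subspaces.

## 3. Upper bounds for the two algorithms

We begin with the convergence estimates.

**Theorem 3.1.** *Assume (2.1) and (2.2).*

(a) *For every $\theta>\theta_p$, Algorithm 2.1 satisfies*
$$E(u^{n+1})\le\big(1-c\,(\min_i\alpha_i)\,\kappa^{-\theta}\big)E(u^n),\qquad\forall n\ge0.$$

(b) *For every $\theta>\theta_s$, Algorithm 2.2 satisfies*
$$E(u^{n+1})\le(1-c\,\kappa^{-\theta})E(u^n),\qquad\forall n\ge0.$$

*The constant $c>0$ depends only on $m$, $C_0$, $C_1$ and $\theta$.*

Put $D(w,v)=F(w)-F(v)-\langle F'(v),w-v\rangle$. We use the standard consequences of (2.1),

$$\max\Big\{\frac K2\|w-v\|^2,\ \frac{\|F'(w)-F'(v)\|^2}{2L}\Big\}\le D(w,v)\le\langle F'(w)-F'(v),w-v\rangle. \tag{3.1}$$

Both parts of the theorem rest on the following lemma.

**Lemma 3.2.** *Assume (2.1) and (2.2). Let $w,w_1,\dots,w_m\in V$ satisfy*
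$$F'(w_i)\in V_i^\perp,\qquad D(w,w_i)\le R_1,\qquad\|F'(w_i)\|^2\le KR_2.$$
*Then, for $\beta'>\beta$ and $0<\eta\le1$,*
$$E(w)\le C\big(R_1\eta^{-\beta'}+R_2\eta^2\big),\qquad C=C(m,C_1,\beta').$$

*Proof.* Let $F^*$ be the convex conjugate of $F$, and put
$$G(\zeta)=F^*(\zeta)-\langle\zeta,w\rangle+F(w).$$
The map $F'$ is a $C^1$ diffeomorphism of $V$. We have $G(F'(v))=D(w,v)\ge0$ and $G''(F'(v))=F''(v)^{-1}$. Define
$$\phi(t)=G\Big(\sum_i t_iF'(w_i)\Big),\qquad t\in\mathbb R^m.$$
Then $\phi(0)=E(w)$, and $\phi(e_i)\le R_1$ at the unit vectors. With $\rho=m-C_1^{-2}>m-1$, (2.3) gives

$$\sum_{i,j}t_it_j\,\partial_{ij}\phi\le\rho\sum_i t_i^2\,\partial_{ii}\phi. \tag{3.2}$$

We first make $\phi$ monotone. For $t\in(0,\infty)^m$ let
$$\tilde\phi(t)=\min_{0\le s\le t}\phi(s)=\min_{r\in[0,1]^m}\phi(r_1t_1,\dots,r_mt_m).$$
The first expression shows that $\tilde\phi$ is convex and nonincreasing in each variable. The second shows that it is semiconcave. Hence its gradient is locally Lipschitz.

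The function $\tilde\phi$ satisfies (3.2) almost everywhere. On the open set where all its partial derivatives are negative, the minimum is attained at $s=t$, so $\tilde\phi=\phi$. At any other point some $\partial_i\tilde\phi$ takes its maximal value 0. If the gradient is differentiable there, the Hessian is positive semidefinite with a zero row. The Cauchy–Schwarz inequality then gives (3.2) with $m-1$ in place of $\rho$.

Put $U(\xi)=\tilde\phi(e^{-\xi_1},\dots,e^{-\xi_m})$ and $\partial=\sum_i\partial_{\xi_i}$. The function $U$ is bounded, nonnegative and nondecreasing in each variable. If $\sum\xi_i\le0$, then some $t_i\ge1$, and so $U\le R_1$. Inequality (3.2) becomes
$$\mathcal LU:=\partial^2U-\rho\,\Delta U-(\rho-1)\,\partial U\le0$$
in the sense of distributions.

Choose $b$ with $\beta<mb<\beta'$. Since $\beta/m=(\rho-1)/(m-\rho)$,
$$P:=m^2b^2-\rho mb^2-(\rho-1)mb>0.$$
Let $\psi(\xi)=\exp\big(-b\sum\xi_i-\varepsilon\sqrt{1+|\xi|^2}\big)$. The formal adjoint of $\mathcal L$ satisfies $\mathcal L^*\psi=(P+O(\varepsilon))\psi$ uniformly in $\xi$. Fix $\varepsilon>0$ so small that $\mathcal L^*\psi\ge P\psi/2$ and $mb+\varepsilon\sqrt m\le\beta'$.

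Let $\chi\ge0$ be a smooth function of $\sum\xi_i$, equal to 0 below $-1$ and to 1 above 0. The product $\chi\psi$ and its derivatives decay exponentially, and $U$ is bounded. Therefore $\int U\mathcal L^*(\chi\psi)\le0$. Using $U\le R_1$ where $\chi$ varies, we obtain
$$\frac P2\int_{\sum\xi_i\ge0}U\psi\le CR_1\int_{\mathbb R^m}e^{-\varepsilon|\xi|}\le CR_1.$$
Restrict the first integral to $[T,T+1]^m$, where $T=\log(1/\eta)$. By monotonicity,
$$\tilde\phi(\eta,\dots,\eta)\le CR_1\eta^{-\beta'}.$$

Let $s\in[0,\eta]^m$ attain this value of $\tilde\phi$. As $G''\le K^{-1}I$ and $\phi\ge0$,
$$\phi(0)\le2\phi(s)-\phi(2s)+m^2R_2\eta^2\le CR_1\eta^{-\beta'}+m^2R_2\eta^2.\qquad\square$$

*Proof of Theorem 3.1.* Let $w=u^n$, and let $w_i$ be the points computed by the algorithm. In both cases $F'(w_i)\in V_i^\perp$. The first condition of (2.2) therefore gives

$$\|F'(w)\|^2\le C_0^2\sum_i\|F'(w)-F'(w_i)\|^2. \tag{3.3}$$

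(a) Put $\delta=\max_i(F(w)-F(w_i))$. Since $w-w_i\in V_i$, we have $D(w,w_i)\le\delta$. By (3.1) and (3.3), the lemma applies with $R_1=\delta$ and $R_2=C\kappa\delta$. The choice $\eta=\kappa^{-1/(\beta'+2)}$ yields
$$E(w)\le C\kappa^{\beta'/(\beta'+2)}\delta.$$
Convexity gives $F(u^n)-F(u^{n+1})\ge\delta\min_i\alpha_i$. Taking $\beta'$ close to $\beta$ proves (a).

(b) Put $\delta=F(u^n)-F(u^{n+1})=\sum_iD(w_{i-1},w_i)$. By (3.1),
$$\|w_i-w\|^2\le2m\delta/K,\qquad\|F'(w_i)-F'(w)\|^2\le2mL\delta,$$
and hence $D(w,w_i)\le2m\sqrt\kappa\,\delta$. The lemma applies with $R_1=2m\sqrt\kappa\,\delta$ and $R_2=C\kappa\delta$. The choice $\eta^2=\kappa^{-1/(\beta'+2)}$ gives
$$E(w)\le C\kappa^{(\beta'+1)/(\beta'+2)}\delta,$$
which proves (b). $\square$

**Remark 3.1.** The proof is also valid for $m=2$. In that case the estimate in (a), applied after the first half of a multiplicative step, gives the smaller exponent $\theta_p$ for Algorithm 2.2. Thus three subspaces are necessary in §5.

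## 4. A lower bound for the additive algorithm

The exponent in Theorem 3.1(a) cannot be lowered.

**Theorem 4.1.** *Let $m\ge3$, $C_1>1$ and $0<\theta<\theta_p$. Take $V=\mathbb R^m$ and $V_i=\{v:v_i=0\}$. For every sufficiently large $\kappa$ there is an $F\in C^\infty(V)$ satisfying (2.1) and (2.2), with $C_0=1$, such that Algorithm 2.1 started at $u^0=0$ gives*
$$E(u^1)\ge(1-\kappa^{-\theta})E(u^0)>0$$
*for every choice of the $\alpha_i$.*

We prepare the proof with two lemmas, which are also used in §5.

Let $0<\sigma<\beta/(\beta+1)$. Choose $C_*\in(1,C_1)$ so that the numbers
$$\beta_*=m((m-1)C_*^2-1),\qquad\sigma_*=\beta_*/(\beta_*+1)$$
satisfy $\sigma<\sigma_*$. From now on, constants in $O(\varepsilon)$ depend only on $m$ and $C_*$. We fix $\varepsilon>0$ so small that each bound of the form $(1+O(\varepsilon))C_*^2$ below is at most $C_1^2$.

We need a substitute for the minimum of $m$ positive numbers. Let $W\ge2m$, $\Lambda=e^{W^2}$, $0<\tau\le1$ and $g(t)=\sqrt t+\tau\log t$. For $S\in(0,\infty)^m$, define $\mu_\tau(S)\in(0,\min S)$ by

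$$\sum_i g\big(\log(S_i/\mu_\tau)\big)=W. \tag{4.1}$$

The left side decreases strictly from $+\infty$ to $-\infty$ on this interval. So $\mu_\tau$ is well defined, smooth and homogeneous of degree one. By the same monotonicity, it converges pointwise as $\tau\to0$ to
$$\mu_0(S)=\max\Big\{\mu\le\min S:\ \sum_i\sqrt{\log(S_i/\mu)}\ge W\Big\}.$$
The definitions give, for $0\le\tau\le1$,

$$\Lambda^{-1}\min S\le\mu_\tau(S)\le\min S,\qquad \mu_0(S)=\min S\ \text{ if }\ \max S\ge\Lambda\min S. \tag{4.2}$$

We set $\mu_\tau=0$ when $\min S=0$. Finally, let

$$h_\tau=-B\mu_\tau^\sigma-A\mu_\tau,\qquad A\ge0,\quad B>0,\quad B\ge c_\sigma A^{2-\sigma},\qquad c_\sigma=\frac{\sigma_*^{\sigma-1}}{\sigma(\sigma_*-\sigma)}. \tag{4.3}$$

**Lemma 4.2.** *For $0<\tau\le1$, the function $\mu_\tau$ is concave and increasing in each variable. There is a $W$, depending only on $m$ and $\varepsilon$, such that for the subspaces $V_i=\{v_i=0\}$,*
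$$\mathcal C\big(h_\tau''(S)+I\big)\le(1+O(\varepsilon))C_*^2$$
*for all $S\in(0,\infty)^m$, all $0<\tau\le1$ and all $A,B$ as in (4.3).*

*Proof.* Write $\mu=\mu_\tau(S)$ and
$$t_i=\log(S_i/\mu),\qquad \pi_i=\frac{g'(t_i)}{\sum_l g'(t_l)},\qquad k_i=-\frac{g''(t_i)}{g'(t_i)}\in(0,1/t_i].$$
For a direction $v$, put $x_i=v_i/S_i$ and $\bar x=\sum\pi_ix_i$. This scaling preserves the subspaces. Differentiating (4.1) once and twice gives $(\log\mu)'v=\bar x$ and, for $0<r\le1$,
$$-(\mu^r)''[v]=r\mu^r\Big(\sum_i\pi_i(1+k_i)(x_i-\bar x)^2+(1-r)\bar x^2\Big).$$
This proves the first assertion.

After division by $Z=\sigma B\mu^\sigma+A\mu$, the form $h_\tau''+I$ becomes
$$a[x]=a_1[x]+\sum_id_ix_i^2,\qquad a_1[x]=\sum_i\pi_i(1+k_i)(x_i-\bar x)^2+\gamma\bar x^2,$$
where $\gamma=\sigma(1-\sigma)B\mu^\sigma/Z\in(0,1)$ and $d_i=S_i^2/Z$. Considering $\mu\le A/\sigma_*$ and $\mu>A/\sigma_*$ separately, we get from (4.3)
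$$A\mu\le\sigma(\sigma_*-\sigma)B\mu^\sigma+\sigma_*\mu^2.$$
Since $S_i\ge\mu$, it follows that

$$\gamma+\sigma_*\min_id_i\ge1-\sigma_*. \tag{4.4}$$

*Case 1: all $t_i\ge1/\varepsilon$.* Then $a_0\le a\le(1+\varepsilon)a_0$, where
$$a_0[x]=\sum_i(\pi_i+d_i)x_i^2-(1-\gamma)\bar x^2.$$
A diagonal scaling turns $a_0$ into $I-yy^T$, and by (4.4),
$$|y|^2=(1-\gamma)\sum_i\frac{\pi_i^2}{\pi_i+d_i}\le\frac{1-\gamma}{1+\min_i d_i}\le\sigma_*.$$
The inverse is $I+qq^T$ with $|q|^2\le\beta_*$. Put $\rho_*=m-C_*^{-2}$. The function $s\mapsto s/(\rho_*-1+\rho_*s)$ is concave and increasing, so
$$\sum_i\frac{q_i^2}{\rho_*-1+\rho_*q_i^2}\le\frac{\beta_*}{\rho_*-1+\rho_*\beta_*/m}=1.$$
The Cauchy–Schwarz inequality now gives
$$|\zeta|^2+(q\cdot\zeta)^2\le\rho_*\sum_i(1+q_i^2)\zeta_i^2.$$
This is (2.3), so $\mathcal C(a_0)\le C_*^2$. Remark 2.1(1) finishes this case.

*Case 2: some $t_i<1/\varepsilon$.* Let $S_j$ be a largest coordinate of $S$. Then $t_j$ and $d_j$ are also largest. As $g(t)\le2\sqrt t$, we have $t_j\ge(W/2m)^2\ge1$, and hence $g'(t_j)\le3m/W$. Since $g'(t)\ge1/(2\sqrt t)$, it follows that $\pi_j\le6m\sqrt{t_l}/W$ for every $l$. Thus
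$$\pi_j\le\frac{6m}{W\sqrt\varepsilon},\qquad \pi_j^2k_l\le\frac{36m^2}{W^2},\qquad a_1[e_j]\le2\pi_j+2\pi_j^2+\frac{36m^2}{W^2}.$$
Fix $W$ so large that these bounds imply $\pi_j<1/m$ and $a_1[e_j]\le\varepsilon^4$.

Suppose first that $d_j\ge\varepsilon^2$. For $y\in V_j$,
$$|a(e_j,y)|=|a_1(e_j,y)|\le\varepsilon\,a[e_j]^{1/2}a[y]^{1/2}.$$
Remark 2.1(2) gives $\mathcal C(a)\le1+O(\varepsilon)$.

Otherwise all $d_l<\varepsilon^2$, and (4.4) gives $\gamma\ge(1-\sigma_*)/2$ for small $\varepsilon$. Choose $i$ with $\pi_i\ge1/m$, so that $i\ne j$. Define
$$x_l=1+\frac{\gamma}{1+k_l}\Big(\frac{\delta_{il}}{\pi_i}-\nu\Big),\qquad \nu=\frac{(1+k_i)^{-1}}{\sum_l\pi_l(1+k_l)^{-1}}\in(0,1/\pi_i].$$
Then $\bar x=1$, $x_i\ge1$ and $|x_l|\le m+1$. Substitution shows that $a_1(x,y)=\gamma y_i$ for every $y$. The vector $\hat x=x-x_je_j\in V_j$ therefore satisfies
$$a[\hat x]^{1/2}\ge\sqrt\gamma-(m+1)\varepsilon^2,\qquad |a(\hat x,y)|\le O(\varepsilon)\,a[y]^{1/2}\quad\forall y\in V_i.$$
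Remark 2.1(2), applied to $\mathbb R^m=\mathbb R\hat x\oplus V_i$, again gives $\mathcal C(a)\le1+O(\varepsilon)$. $\square$

The numbers $W$ and $\Lambda$ are now fixed. To obtain functions on the whole space, we use the Moreau envelope

$$M_\tau(w)=\min_x\Big\{\Phi_\tau(x)+\frac\lambda2|x-w|^2\Big\},\qquad\lambda\ge1. \tag{4.5}$$

**Lemma 4.3.** *Let $V$ be finite dimensional, with the $V_i^\perp$ mutually orthogonal. Let $\Phi_\tau$, $0\le\tau\le1$, be closed convex functions whose domains have the same nonempty interior $\Omega$, and let $\Phi_\tau\to\Phi_0$ pointwise in $\Omega$. For $\tau>0$, suppose that the minimizer in (4.5) always lies in $\Omega$, and that $\Phi_\tau$ is smooth there with $\Phi_\tau''\ge I$ and $\mathcal C(\Phi_\tau'')\le C^2$, where $C\ge1$. Then, for $\tau>0$,*
$$M_\tau\in C^\infty(V),\qquad\tfrac12I\le M_\tau''\le\lambda I,\qquad\mathcal C(M_\tau'')\le C^2.$$
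*Moreover, $M_\tau\to M_0$ and $M_\tau'\to M_0'$ pointwise as $\tau\to0$.*

*Proof.* By the implicit function theorem, $M_\tau$ is smooth and
$$M_\tau''(w)^{-1}=\Phi_\tau''(x)^{-1}+\lambda^{-1}I,$$
where $x$ is the minimizer. Both terms on the right satisfy (2.3), and hence so does their sum.

Pointwise convergence of convex functions on a dense set implies epi-convergence when the limit is closed and its domain has interior points. Epi-convergence in turn implies pointwise convergence of the envelopes [9, Theorems 7.17 and 7.37]. Finally, pointwise convergence of differentiable convex functions to a differentiable limit implies convergence of the gradients. $\square$

*Proof of Theorem 4.1.* Choose $\sigma$ with $\sigma/(2-\sigma)>\theta$. Take
$$\Phi_\tau(p)=\tfrac12|p|^2-\mu_\tau(p)^\sigma\qquad\text{on }[0,\infty)^m.$$
The minimizer in (4.5) is interior. Indeed, adding a small $t>0$ to every coordinate of a boundary point lowers $-\mu_\tau^\sigma$ by at least $(t/\Lambda)^\sigma$, while the other terms change by $O(t)$. Apply Lemma 4.2 with $A=0$, $B=1$, and Lemma 4.3 with $\lambda=\kappa/2$. They show that $F=M_\tau$ satisfies (2.1) and the second condition of (2.2). Splitting a vector into its coordinates gives $C_0=1$.

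Put $\eta=(2/\lambda)^{1/(2-\sigma)}$. Let $p$ minimize $\Phi_0(p)+\lambda p_i^2/2$. Replacing $p_i$ by zero gives the minimizer of $M_0$ over $V_i$. Comparison with the origin shows that $p_i\le\eta$. Comparison with the vector having $i$th coordinate $p_i$ and all others $\Lambda p_i$ shows, by (4.2), that $|p|\le\sqrt m\,\Lambda\eta$.

The subspace minimizers of $M_\tau$ converge to those of $M_0$, by Lemma 4.3 and strong convexity. For small $\tau$ we therefore have $|u^1|\le2\sqrt m\,\Lambda\eta$, whatever the $\alpha_i$. For every $w$, (4.2) gives
$$F(w)\ge\min_{t\ge0}\Big\{-t^\sigma+\frac\lambda2(t-w_1)^2\Big\}\ge-|w|^\sigma-\eta^\sigma.$$
Also $F(0)\le0$. Hence
$$F(u^0)-F(u^1)\le C\eta^\sigma\le C\kappa^{-\sigma/(2-\sigma)}.$$
On the other hand, $F(0)\ge-\eta^\sigma$ and $F(u)\le\min_{t\ge0}\{mt^2/2-(t/\Lambda)^\sigma\}<0$. So $E(u^0)$ stays bounded away from zero as $\kappa\to\infty$, and the theorem follows. $\square$

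## 5. A lower bound for the multiplicative algorithm

For Algorithm 2.2, the larger exponent is attained over the whole time needed to halve the error.

**Theorem 5.1.** *Let $m\ge3$, $C_1>1$ and $0<\theta<\theta_s$. For every sufficiently large $\kappa$ there are a Euclidean space $V=V_1+\cdots+V_m$, a function $F\in C^\infty(V)$ satisfying (2.1) and (2.2) with $C_0=1$, and an initial value such that Algorithm 2.2 gives*
$$E(u^n)\ge\tfrac12E(u^0)>0,\qquad 0\le n\le\kappa^\theta.$$

In the example, a large decrease of the energy requires $m$ quantities $S_1,\dots,S_m$ all to grow, while a correction in $V_j$ cannot change $S_j$. Along the iteration, one of them is much larger than the rest. A chain of auxiliary variables keeps moving the large value to another index, so that each correction finds its own $S_j$ small.

*Proof.* Choose $\sigma<\beta/(\beta+1)$ with $\theta(2-\sigma)<1$, and take $C_*,\varepsilon,W,\Lambda$ as in §4. Let $N=m\lceil\kappa^\theta\rceil$. We shall fix a constant $A_0$, then take $N$ large, and finally take $\tau$ small. Indices of subspaces, and of the coordinates of $p$ and $S$, are read modulo $m$.

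*Step 1. The space and the chain.* The coordinates of $V$ are $p_1,\dots,p_m$ and
$$z_{k,j},\qquad1\le k\le N,\quad j\in\mathbb Z/m\mathbb Z,\quad j\not\equiv k.$$
Let $X_j$ be the coordinate space of $p_j$ and of all the $z_{k,j}$, and put $V_j=X_j^\perp$. Since $X_j\subset V_{j+1}$, we may take $C_0=1$.

Write $y_k=z_{k,k-1}$, $y_0=1$ and $R_k=\sum_j(z_{k,j}-y_k)^2$. Define
$$Q(z)=4m\sum_{k=1}^N\big(y_k^2-2y_{k-1}y_k+17R_k\big).$$
The norm of $Q''$ is bounded in terms of $m$. We claim that

$$Q''[z]\ge2|z|^2\qquad\text{if }(z,0)\in V_i. \tag{5.1}$$

For $k\not\equiv i$ we have $z_{k,i}=0$, and so $y_k^2\le R_k$. At least one of any two consecutive indices has this property. The inequality $2|ab|\le a^2/8+8b^2$ then gives
$$2\sum_{k\ge2}|y_{k-1}y_k|\le\frac14\sum_{k\ge1}y_k^2+16\sum_kR_k.$$
Hence $Q''[z]\ge6m\sum y_k^2+8m\sum R_k$. Since $|z|^2\le2m\sum y_k^2+2\sum R_k$, the claim follows.

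For $0\le k\le N$, let $z^k$ be the vertex of the unit cube with $z_{l,j}=1$ for $l\le k$ and $z_{l,j}=0$ for $l>k$. The only nonzero partial derivatives of $Q$ at $z^k$ are

$$\partial Q/\partial y_l=-8m\qquad\text{for }1\le l<k\text{ and for }l=k+1\le N. \tag{5.2}$$

Note that $y_{k+1}$ is a coordinate of $X_k$.

*Step 2. A convex function containing the chain.* Put
$$S_j=p_j+\varepsilon N^{-1/2}\sum_kz_{k,j}(1-z_{k,j}),\qquad A=A_0\sqrt N,\qquad B=c_\sigma A^{2-\sigma}.$$
On the convex set where $z$ is in the unit cube and all $S_j\ge0$, define
$$\Phi_\tau(z,p)=Q(z)+\tfrac12|p|^2+h_\tau(S)-\tau\sum_{k,j}\log\big(z_{k,j}(1-z_{k,j})\big).$$
The last sum is omitted when $\tau=0$, and $\Phi_\tau=+\infty$ outside this set.

Let $\tau>0$. At an interior point, take a direction $(\dot z,\dot p)$, and let $\dot S$ be the corresponding derivative of $S$. Then $|\dot S-\dot p|\le\varepsilon|\dot z|$ and
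$$\Phi_\tau''[(\dot z,\dot p)]=h_\tau''[\dot S]+|\dot p|^2+b[\dot z].$$
Here $b$ is the sum of $Q''$ and a nonnegative diagonal form, whose entries on $X_j$ are at least $2\varepsilon A_0\,\partial_j\mu_\tau$. Concavity and homogeneity give
$$\sum_j\partial_j\mu_\tau(S)\ge\mu_\tau(1,\dots,1)\ge1/\Lambda.$$
So for some $i$, the diagonal entries on $X_i$ are at least $2\varepsilon A_0/(m\Lambda)$.

Split $\dot z=z'+z''$ into its parts in $X_i$ and $V_i$. Inequality (5.1) applies to both parts, and $b(z',z'')=Q''(z',z'')$. Fix $A_0\ge168m\Lambda/\varepsilon$, independent of $N$, so large that
$$|b(z',z'')|\le\varepsilon\,b[z']^{1/2}b[z'']^{1/2}.$$
Then $b\ge I$, and $\mathcal C(b)\le(1-\varepsilon)^{-1}$ by Remark 2.1(2). It follows that $\Phi_\tau''\ge I$ and
$$\Phi_\tau''[(\dot z,\dot p)]=(1+O(\varepsilon))\big((h_\tau''+I)[\dot S]+b[\dot z]\big).$$
The map $(\dot z,\dot p)\mapsto(\dot z,\dot S)$ takes each $V_j$ onto itself. We may therefore decompose $\dot S$ and $\dot z$ separately, and Lemma 4.2 gives

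$$\mathcal C(\Phi_\tau'')\le(1+O(\varepsilon))C_*^2. \tag{5.3}$$

The logarithms keep the minimizer in (4.5) away from the boundary of the cube. Increasing all the $p_j$, as in §4, shows that it also has $\min S>0$. Thus Lemma 4.3 applies.

*Step 3. The path.* Put $\eta=\varepsilon/(m(\Lambda+1))$. Define $w^k=(z^k,p^k)$ by
$$p^k_{k-1}=(\Lambda+1)\eta,\qquad p^k_j=\eta\quad\text{for }j\not\equiv k-1.$$
Since $m\ge3$, the $k$th coordinates of $p^{k-1}$ and $p^k$ both equal $\eta$. Hence

$$w^k-w^{k-1}\in V_k. \tag{5.4}$$

Set
$$\Gamma=8m\sqrt N+1+2\big(B(\eta/2)^{\sigma-1}+A\big),\qquad\lambda=\Big(\frac{2\Gamma}{\varepsilon\eta}\Big)^2,\qquad\omega=\frac{\varepsilon}{\sqrt\lambda}.$$
Then, with $C$ independent of $N$,

$$\lambda\le CN^{2-\sigma},\qquad 2\Gamma/\lambda=\omega\eta,\qquad\omega\Gamma\le\varepsilon. \tag{5.5}$$

Use this $\lambda$ in (4.5). Let $T$ be the linear map that leaves $z$ unchanged and replaces each $p_j$ by $p_j-\omega p_{j-1}$. At the point $\hat w^k=Tw^k$,

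$$S_k=\eta(1-\omega)-\omega\Lambda\eta,\qquad S_{k-1}\ge\Lambda\eta,\qquad S_j=\eta(1-\omega)\ \text{ for the other }j. \tag{5.6}$$

For large $N$ we have $S_k\ge\eta/2$, and the $p$-part of $\hat w^k$ has norm at most $\varepsilon$.

We now show that $M_0'(\hat w^k)$ is close to $X_k$. By (4.2),
$$\Phi_0\ge\Psi_k:=Q+\tfrac12|p|^2-BS_k^\sigma-AS_k,$$
and by (5.2), $|\Psi_k'(\hat w^k)|\le\Gamma$. Consider the points of $\hat w^k+X_k$ with $z$ in the cube and $S_k\ge0$. On this set $\Psi_k$ is convex, by (5.1). Let $x^k$ minimize $\Psi_k(x)+\frac\lambda2|x-\hat w^k|^2$ over it. The objective is $\lambda$-strongly convex, so
$$|x^k-\hat w^k|\le\Gamma/\lambda.$$

In passing from $\hat w^k$ to $x^k$, the quantity $S_k$ changes by at most $2\Gamma/\lambda=\omega\eta$, and the other $S_j$ do not change. By (5.6), at $x^k$ we still have $0<S_k=\min S$ and $\max S\ge\Lambda S_k$. Thus (4.2) gives $\Phi_0(x^k)=\Psi_k(x^k)$.

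Put $n^k=\lambda(\hat w^k-x^k)\in X_k$, so that $|n^k|\le\Gamma$. The $V_k$-component of $\Psi_k'(x^k)$ is that of $Q'(z^k)$ plus a vector $r^k$, where for large $N$
$$|r^k|\le\varepsilon+\|Q''\|\,\Gamma/\lambda\le2\varepsilon.$$
By (5.2), the nonzero entries of the $V_k$-component of $Q'(z^k)$ are negative, and they occur at coordinates where $x^k$ equals 1. Together with the optimality condition in $X_k$, this gives
$$\langle\Psi_k'(x^k),x-x^k\rangle\ge\langle n^k+r^k,x-x^k\rangle,\qquad\forall x\in\operatorname{dom}\Phi_0.$$
The convex function $\Phi_0$ lies above $\Psi_k$ and touches it at $x^k$. Hence $n^k+r^k$ is a subgradient of $\Phi_0$ at $x^k$, which means that
$$M_0'(\hat w^k+r^k/\lambda)=n^k+r^k.$$
As $M_0'$ is $\lambda$-Lipschitz, we conclude that

$$|M_0'(\hat w^k)-n^k|\le4\varepsilon. \tag{5.7}$$

*Step 4. Making the path exact.* Let $\bar w$ be the point with $p=0$ and all $z_{k,j}=1/2$. Choose $\tau>0$ so small that the values and gradients of $M_\tau$ and $M_0$ differ by at most $\varepsilon$ at $\bar w,\hat w^0,\dots,\hat w^N$.

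Let $s^k$ be the $V_k$-component of $(M_\tau\circ T)'(w^k)$. Since $\|T-I\|\le\omega$, (5.5) and (5.7) give $|s^k|\le7\varepsilon$. Take a fixed smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1/9,\infty)$, and define
$$F(w)=M_\tau(Tw)-\sum_{k=1}^N\chi\big(|w-w^k|^2\big)\,\langle s^k,w-w^k\rangle.$$

The points $w^k$ are at distance at least 1 from each other. The terms of the sum therefore have disjoint supports, and its Hessian has norm $O(\varepsilon)$. Also
$$M_\tau''[Tv-v]\le\lambda\omega^2|v|^2\le2\varepsilon^2M_\tau''[v].$$
Consequently
$$F''(w)[v]=(1+O(\varepsilon))\,M_\tau''(Tw)[v],\qquad\forall v,w\in V.$$
By (5.3), Lemma 4.3 and Remark 2.1(1), $F$ satisfies (2.2). Moreover $\frac14I\le F''\le2\lambda I$. Since $\theta(2-\sigma)<1$, (5.5) gives $8\lambda\le\kappa$ for large $\kappa$. So (2.1) holds with $K=1/4$ and $L=\kappa/4$.

By construction, $F'(w^k)\in V_k^\perp$ for $1\le k\le N$. In view of (5.4), $w^k$ is the minimizer of $F$ over $w^{k-1}+V_k$. Algorithm 2.2 started at $u^0=w^0$ therefore produces $u^n=w^{mn}$ for $mn\le N$.

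*Step 5. The energy.* Since $Q(z^0)=0$, we have $F(w^0)\le\Phi_0(\hat w^0)+\varepsilon\le2$.

On the cube, $Q\ge-8mN$. The convex function $-BS_k^\sigma-AS_k$ has value at least $-A-B$ at $\hat w^k$, and its gradient there has norm at most $\Gamma$. As $A+B=o(N)$, for large $N$ we obtain
$$F(w^k)\ge-8mN-A-B-\frac{\Gamma^2}{2\lambda}-\varepsilon\ge-9mN.$$

At $\bar w=T\bar w$, we have $Q\le0$ and all $S_j\ge\varepsilon\sqrt N/8$, and the correction terms vanish. By (4.2) and the choice of $A_0$,
$$F(u)\le F(\bar w)\le-\frac{A_0\varepsilon N}{8\Lambda}+\varepsilon\le-20mN.$$
It follows that
$$F(w^0)-F(w^k)\le9mN+2\le11mN\le E(w^k).$$
Thus $E(w^0)\le2E(w^k)$ for all $k\le N$, which proves the theorem. $\square$

**Remark 5.1.** Take $\theta_p<\theta'<\theta<\theta_s$ and $\alpha_i=1/m$. On the problem just constructed, Algorithm 2.1 halves the error within $O(\kappa^{\theta'})$ iterations from every initial value, by Theorem 3.1(a). Algorithm 2.2, started at $w^0$, needs more than $\kappa^\theta$ iterations. Both algorithms solve $m$ subproblems per iteration.

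## 6. Conclusion

For $m\ge3$ and $C_1>1$, uniform stability of the linearised problems lowers the dependence of the nonlinear algorithms on $L/K$ below the first power, but it does not remove it. For the multiplicative algorithm, $\theta_s$ in (1.1) is the exact exponent of the worst case number of iterations needed to halve the error. For the additive algorithm, $\theta_p$ is the exact exponent for one step. We have not shown that slow additive steps can persist, so its iteration count may be smaller than our bound. The examples are general convex programs, and better estimates may hold for particular elliptic equations if more of their structure than (2.1) and (2.2) is used.
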